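# Learning Unknown Stochastic Games Against a Hidden Opponent: A Step-Size Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an agent that controls an unknown finite system along a single trajectory, while an arbitrary opponent influences its costs and transitions through actions that are never observed. The only assumption is an average-cost Bellman inequality whose solution has span at most $H$. For every $\alpha>0$ we give a polynomial-time, model-free algorithm with regret $\tilde O(S^{C_\alpha}\sqrt{HA}\,T^{1/2+\alpha})$. Here $S$ is the number of states, $A$ is the number of the agent's own actions, $T$ is time, and $C_\alpha$ depends only on $\alpha$. The dependence on $H$, $A$ and $T$ is optimal up to the factor $T^\alpha$. We know of no earlier polynomial-time algorithm for this problem with an exponent below $2/3$.

The main ingredient is a step-size rule under which asynchronous value iteration reaches accuracy $\epsilon$ in $S^{C_\alpha}(H/\epsilon)^\alpha$ updates, even when an adversary chooses their order. The same rule solves mean-payoff games with largest weight $W$ in time $\mathrm{poly}(S)\,W^\alpha$.

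## 1 Introduction

An agent that learns to control a system without resets needs some assurance that its mistakes can be repaired. A bound $H$ on the span of the relative value function provides it. Under this assumption, Ouyang, Gagrani, Nayyar and Jain [1] proved that Thompson Sampling with dynamic episodes has Bayesian regret $\tilde O(HS\sqrt{AT})$ in weakly communicating Markov Decision Processes (MDPs). They sought a method that is both computationally simple and has optimal regret in $T$. For MDPs this is now well understood: the lower bound $\Omega(\sqrt{HSAT})$ of [2] is attained for large $T$, up to logarithms, by tractable algorithms [3, 4].

The problem is harder when a second decision maker acts on the system. Wei, Hong and Lu [5] studied average-reward stochastic games against an arbitrary opponent. They obtained regret of order $\sqrt T$ under ergodicity and $T^{2/3}$ under a finite diameter. Jafarnia-Jahromi, Jain and Nayyar [6] extended the method of [1] to obtain Bayesian regret of order $\sqrt T$ in the latter case. Both algorithms observe the opponent's actions, and both bounds grow with the number of those actions.

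Hidden opponents have been studied in the episodic setting. Tian, Wang, Yu and Sra [7] obtained the exponent $2/3$ with V-learning, and [8] improved it for opponents that change little. Appel and Kosoy [9] reached $1/2$ for turn-based games with an inefficient algorithm and asked for an efficient one. Liu, Luo, Ratliff and Zhang [10] recently reached $1/2$ for simultaneous moves. These results do not settle the problem without resets. Cutting the trajectory into episodes of length $L$ costs $HT/L$, and the episodic bounds grow at least as $\sqrt{LT}$. The sum is at least of order $T^{2/3}$.

The obstacle is the speed of value iteration. A statistical test that detects a Bellman error of size $\epsilon$ costs regret of order $1/\epsilon$, and it justifies a correction of size only $\epsilon$. Order $1/\epsilon$ tests are then needed, and $\epsilon T+1/\epsilon^2$ is again at least of order $T^{2/3}$. Larger corrections can overshoot. Since there is no discounting, a group of states can keep overshooting one another indefinitely.

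We propose V-Learning with Friction (VLF). It takes very large steps, except on a sparse multi-scale set of slow patches that each state lays down as its estimate moves. States that overshoot together lay down aligned patches, and these stop them. This reduces the number of tests from order $1/\epsilon$ to order $\epsilon^{-\alpha}$ and gives regret of order $T^{1/2+\alpha}$.

The rule also applies to known games. The standard pseudo-polynomial algorithms for mean-payoff games are linear in the largest weight $W$ [11, 12], and value iteration over a fixed universal graph cannot improve on $W^{1-1/S}$ [13]. We obtain $W^\alpha$ with polynomial dependence on $S$. Polynomially many queries are known to suffice for discounted fixed-point problems [14], but that method is not known to be computationally efficient.

Several ingredients come from earlier work:

- Running one bandit algorithm per state is the V-learning design [15, 7].
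- Our bandit rule is a multiplicative relative of log-barrier methods [16].
- The search for the average cost resembles posted-price search [17].
- Self-similar step sizes are known to accelerate gradient descent [18].
- Treating the number of critical states as a resource that can shrink only so often underlies the quasi-polynomial algorithms for parity games [19, 20]. We also recall vertex reweighting being used for this purpose in recent work on mean-payoff games. We have no verified reference for it and claim no priority for that idea.

Our contribution is the friction rule, its analysis under an adversarial update order, and the resulting bounds.

## 2 Problem Formulation

### 2.1 Preliminaries

A stochastic game consists of a state space $\mathcal S$ of size $S\ge2$, an action set $\mathcal A$ of size $A\ge 2$, an arbitrary set $\mathcal B$ of opponent actions, and a kernel $\theta$. Given $(s,a,b)$, the kernel draws a cost $c\in[0,1]$ and a next state $s'$. The Bellman operator is
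$$
(\mathcal Tu)(s)=\min_{\pi\in\Delta(\mathcal A)}\ \sup_{b\in\mathcal B}\ \sum_a\pi(a)\,\mathbb E[\,c+u(s')\mid s,a,b\,].
$$
It is monotone and commutes with the addition of constants.

**Assumption 1.** For some $H\ge1$ there are $J\in[0,1]$ and $v:\mathcal S\to[0,H]$ with $\mathcal Tv\le J+v$.

Let $\pi^*(\cdot|s)$ attain the minimum in $(\mathcal Tv)(s)$. This policy guarantees average cost at most $J$ against every opponent.

If $\mathcal B$ is a singleton, Assumption 1 holds under the span assumption of [1], with $J$ the optimal average cost. It also holds in the finite-diameter games of [5, 6], with $J$ the value of the game. We assume no mixing and no recurrent state.

### 2.2 Reinforcement Learning Against a Hidden Opponent

At time $t$ the opponent chooses $b_t$. It may use the entire past, the kernel and the agent's algorithm. The agent simultaneously draws $a_t$ with fresh randomness. It then observes $(c_t,s_{t+1})\sim\theta(\cdot|s_t,a_t,b_t)$.

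The agent never sees $b_t$, and it does not know $\mathcal B$, $\theta$, $J$ or $v$. Its regret is
$$
R_T=\sum_{t=1}^T(c_t-J).
$$

## 3 V-Learning with Friction

We first describe the step-size rule. Its inputs are an integer $q\ge6$ and a range $M\ge1$. Set
$$
K=2^q,\qquad r=8q+8,\qquad p=q^2,\qquad D=\lfloor\log_KM\rfloor+1,\qquad L_i=rK^i,
$$
$$
X=(r+1)K^D,\qquad F=4rKS^{p+1}(20r)^D,\qquad N=F^4,\qquad \eta=\frac{K^{D-1}}{2^DS^pF}.
$$
Note that $r+1\le K$ and $M<K^D\le KM$.

Each state has a counter $x(s)$, initially $0$. It also has sets $Q_1(s),\dots,Q_D(s)\subset\mathbb R$, initially empty. Its *friction* at position $z$ is
$$
f_s(z)=K^{|\{i:\ z\in Q_i(s)\}|}.
$$
Write $x_n$ for the vector of counters after $n$ updates. For $n\ge1$, let $n^-$ be $n$ minus the largest power of two that divides $n$.

> **Algorithm 1: Friction update** (the $n$th update, made at state $s$)
>
> 1. Increase $x(s)$ so that $\int_{x_{n-1}(s)}^{x_n(s)}f_s(z)\,dz=\eta$. Leave the other counters unchanged.
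> 2. For every state $s'$ and level $i\in\{1,\dots,D\}$ with $x_n(s')-x_{n^-}(s')\ge K^i$, add the *patch* $\big(x_n(s'),\,x_n(s')+2L_{i-1}\big]$ to $Q_i(s')$.

A new patch lies entirely ahead of the counter. Hence the identity in step 1 remains true when $f_s$ is computed from the final sets $Q_i(s)$. We use the final sets throughout the analysis.

VLF decides where to update by running one test at each state. Fix $\delta\in(0,1)$. We may assume $T\ge HA$, since otherwise $R_T\le\sqrt{HAT}$ for every algorithm. Set
$$
\epsilon=\sqrt{HA/T},\qquad M=\frac H\epsilon,\qquad \kappa=\frac1{8X},\qquad \Lambda=\frac{AT}{\kappa\delta},\qquad \Gamma=17NAX\ln(2\Lambda).
$$

> **Algorithm 2: V-Learning with Friction (VLF)**
>
> Set $J_1=0$. For episodes $k=1,2,\dots$:
>
> Reset Algorithm 1, and set $w(s,a)=1$ for all $s,a$. At the $m$th step of the episode, at time $t$:
>
> 1. Set $u_t=\epsilon x$ and the target $g_t=\min\{1,\ J_k+\Gamma/m\}$.
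> 2. Draw $a_t$ with probability proportional to $1/w(s_t,a)$. Observe $c_t$ and $s_{t+1}$.
> 3. Set $\ell_t=c_t+u_t(s_{t+1})-u_t(s_t)-g_t-2\epsilon$. Multiply $w(s_t,a_t)$ by $1+\kappa\ell_t$.
> 4. If $w(s_t,a_t)>\Lambda$, make a friction update at $s_t$ and reset $w(s_t,\cdot)$ to $1$.
> 5. If $x(s_t)>X$, set $J_{k+1}=g_t$ and end the episode.

Episodes are internal to the algorithm. The system itself is never reset.

**Remark 1.** Ahead of the counter, $Q_i(s)$ is determined by the right endpoint of its latest patch. The vectors $x_{n^-}$ are available if we store $x$ at the indices obtained from $n$ by repeatedly applying $n\mapsto n^-$. So VLF stores $O(SA+S\log T)$ numbers and uses $O(A+S\log^2T)$ arithmetic operations per step.

### 3.1 Main Result

Let $\alpha_q=4\log_2(20r)/q$, which tends to $0$ as $q$ grows.

**Theorem 1.** *Under Assumption 1, against every opponent, VLF satisfies with probability at least $1-\delta$*
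$$
R_T\le S^{8q^2}\,T^{\alpha_q}\sqrt{HAT}\,\ln^4(T/\delta).
$$
*Hence, for every $\alpha\in(0,1)$, a suitable $q$ gives regret $\tilde O(S^{C_\alpha}\sqrt{HA}\,T^{1/2+\alpha})$ with $C_\alpha=O(\alpha^{-2}\log^2(2/\alpha))$.*

Theorem 1 rests on a deterministic property of Algorithm 1. Let $\bar v:\mathcal S\to[0,M]\cup\{\infty\}$. Call an update at $s$ *sound for $\bar v$* if, just before it,
$$
x(s)-\bar v(s)\le\max_{s'}\big(x(s')-\bar v(s')\big)-1 .
$$

**Theorem 2.**

*(a) If every update is made at a state whose counter is at most $X$, then there are fewer than $N$ updates. Moreover, $N\le S^{7q^2}M^{\alpha_q}$.*

*(b) After any sequence of at most $N$ updates that are sound for $\bar v$, every state with $\bar v(s)<\infty$ has $x(s)\le X$.*

Steps of size $1$ would also keep the counters bounded, but they could need order $SM$ updates. Both theorems are proved in Section 4.

**Remark 2.** Taking $q=\max\{6,\lceil(\log T/\log S)^{1/3}\rceil\}$ turns the factor $S^{8q^2}T^{\alpha_q}$ into
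$$
S^{O(1)}\exp\!\big(O(\log^{1/3}\!S\,\log^{2/3}\!T\,\log\log T)\big).
$$

**Remark 3.** Knowledge of $H$ can be dispensed with. Run VLF with $T^\alpha$ in place of $H$. Either $H\le T^\alpha$, or $R_T\le T\le H^{1/\alpha}$. The regret is therefore $\tilde O(S^{C_\alpha}\sqrt A\,T^{1/2+3\alpha/2})+H^{1/\alpha}$. Restarting at powers of two also removes the need to know $T$.

### 3.2 Known Games

In a known game, the statistical test can be replaced by an evaluation of $\mathcal T$.

**Theorem 3.** *Fix $\alpha\in(0,1)$, and let $\epsilon\in(0,1/2]$.*

*(a) Under Assumption 1, a stationary policy that guarantees average cost at most $J+2\epsilon$ can be computed with $S^{C_\alpha}(H/\epsilon)^\alpha\lceil\log_2(1/\epsilon)\rceil$ evaluations of $\mathcal T$. The additional work per evaluation is $O(S\log^2(SH/\epsilon))$ arithmetic operations.*

*(b) In a game with discount factor $\gamma$, the normalized value of a given state can be computed to accuracy $2\epsilon$ within the same bounds, with $H=1/(1-\gamma)$.*

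*(c) In a mean-payoff game with $S$ vertices and integer costs in $[-W,W]$, the vertices of value at most $0$ can be found deterministically in time $S^{O_\alpha(1)}W^\alpha$.*

The proof is in the appendix.

## 4 Analysis

### 4.1 Number of Updates

Each update consumes the amount $\eta$ of integrated friction. We show that the total friction is small for every sequence of updates.

Fix a finite sequence of updates and a state $s$, and drop $s$ from the notation. Update $n$ *crosses* the points of $(x_{n-1},x_n]$. For a nonempty interval $Y=(a,b]$ of crossed points, let $\sigma(Y)$ be the number of indices from the first to the last update that crosses a point of $Y$, inclusive. This count includes updates made at other states. Put $\sigma(\emptyset)=0$ and
$$
f^{(i)}(z)=K^{|\{j\le i:\ z\in Q_j\}|}.
$$

**Lemma 1.** *If $0\le i\le D$ and $Y$ has length at most $2L_i$, then*
$$
\int_Yf^{(i)}\le G_i\sqrt{\sigma(Y)},\qquad\text{where } G_i=2r(10rK)^i .
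$$

*Proof.* For $i=0$ the integral is at most $2r$. Let $i\ge1$. We have
$$
f^{(i)}\le f^{(i-1)}+K\,\mathbf 1_{Q_i}f^{(i-1)}.
$$
Split $Y$ into $K$ equal parts and apply the induction hypothesis to each. This gives $\int_Yf^{(i-1)}\le KG_{i-1}\sqrt{\sigma(Y)}$.

Call $n$ a *mark* if a level-$i$ patch is added at update $n$. Assign each $z\in Q_i\cap Y$ to the last mark $n$ with $x_n<z$. The points assigned to $n$ form an interval $Y_n$ of length at most $2L_{i-1}$. By induction, the second term contributes at most
$$
KG_{i-1}\sum_n\sqrt{\sigma(Y_n)}.
$$

Consider the marks with $Y_n\neq\emptyset$. At most one of them has $x_n\notin Y$. Any two of the others differ by less than $\sigma(Y)$. Divide these into $2r$ groups, according to which of $2r$ equal half-open parts of $Y$ contains $x_n$.

Let $n_1<\dots<n_k$ be one group. Then $x_{n_j}-x_{n_1}<K^i$, while $x_{n_j}-x_{n_j^-}\ge K^i$. Hence $n_j^-<n_1$ for every $j$.

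It follows that $n_j$ lies strictly between $n_{j+1}^-$ and $n_{j+1}$. So the largest power of two dividing $n_j$, which is $n_j-n_j^-$, also divides $n_{j+1}$. Therefore
$$
n_{j+1}-n_j\ \ge\ n_j-n_j^-\ >\ n_j-n_1 ,
$$
and the distances from $n_1$ at least double.

For $j<k$, the points of $Y_{n_j}$ are crossed by updates in $(n_j,n_{j+1}]$. Thus
$$
\sigma(Y_{n_j})\le n_{j+1}-n_1\le2^{-(k-1-j)}\sigma(Y).
$$
The sum of $\sqrt{\sigma(Y_{n_j})}$ over the group is then at most
$$
\Big(1+\frac1{1-2^{-1/2}}\Big)\sqrt{\sigma(Y)}\le4.5\sqrt{\sigma(Y)}.
$$
Adding all the terms gives $\int_Yf^{(i)}\le(2+9r)KG_{i-1}\sqrt{\sigma(Y)}\le G_i\sqrt{\sigma(Y)}$. ∎

*Proof of Theorem 2(a).* Suppose that $N$ updates are made. Since $f_s\ge1$, each step has length at most $\eta$. So $x_N(s)\le X+\eta\le2L_D$ for all $s$. Lemma 1 gives
$$
N\eta=\sum_s\int_0^{x_N(s)}f_s\le 2rS(10rK)^D\sqrt N .
$$
Substituting $N=F^4$ and the value of $\eta$ yields $F\le2rKS^{p+1}(20r)^D=F/2$, a contradiction.

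For the size of $N$, use $D\le1+(\log_2M)/q$, $r\le K$, $S\ge2$ and $q\ge 6$:
$$
N\le(80r^2K)^4S^{4q^2+4}M^{\alpha_q}\le S^{4q^2+12q+30}M^{\alpha_q}\le S^{7q^2}M^{\alpha_q}.\qquad∎
$$

### 4.2 Bound on the Overshoot

Fix a sequence of at most $N$ updates that are sound for $\bar v$. Define the *heights* and the *front* by
$$
y_n(s)=x_n(s)-\bar v(s),\qquad \phi_n=\max_sy_n(s).
$$
Both are nondecreasing in $n$, and $\phi_0\le0$.

Suppose that Theorem 2(b) fails. Then the front exceeds $X-M>L_D$. So $\tau(\lambda)=\min\{n:\phi_n\ge\lambda\}$ is defined for all $\lambda\in[0,L_D]$. We will find a range of heights that the front cannot have crossed.

A *zone of level $i$* is an interval $Z=(\lambda,\lambda+L_i]\subseteq(0,L_D]$. It has the following attributes.

- Its *duration* is $d(Z)=\tau(\lambda+L_i)-\tau(\lambda)$.
- Its *participants* are $P(Z)=\{s:\ y_{\tau(\lambda+L_i)}(s)>\lambda\}$.
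- For a participant $s$, $m_Z(s)$ is the number of levels $j>i$ with $Z+\bar v(s)\subseteq Q_j(s)$.

Let $\rho=2^{-1/q}$, so that $\rho^p=1/K$. The *weight* of the zone is
$$
\Psi(Z)=\Big(\sum_{s\in P(Z)}\rho^{\,m_Z(s)}\Big)^{p}.
$$
If $Z'\subseteq Z$ is a zone of lower level, then $P(Z')\subseteq P(Z)$ and $m_{Z'}\ge m_Z$ on $P(Z')$. Hence $\Psi(Z')\le\Psi(Z)$. Also $d(Z')\le d(Z)$.

**Lemma 2.** *In any update $n\le\tau(\lambda+L_i)$, the height of the updated state traverses a part of $Z$ of length at most $\eta\Psi(Z)$.*

*Proof.* If the length is positive, the updated state $s$ is a participant. Its friction on $Z+\bar v(s)$ is at least $K^{m_Z(s)}$. So the length is at most $\eta K^{-m_Z(s)}\le\eta\Psi(Z)$. ∎

The next lemma is the core of the argument. Every zone contains a smaller zone that loses some of the participants, or that most participants have covered with a patch, or that is crossed much faster.

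**Lemma 3.** *Let $Z$ be a zone of level $i\ge1$ with $\eta\Psi(Z)\le K^{i-1}$. Then some zone $Z'\subseteq Z$ of level $i-1$ satisfies $d(Z')\ge1$ and*
$$
\Psi(Z')\,d(Z')^{1/4}\le\frac2K\,\Psi(Z)\,d(Z)^{1/4}.
$$

*Proof.* By Lemma 2, no single update traverses a whole subzone of length $L_{i-1}>K^{i-1}$. So every such subzone has duration at least $1$.

Write $h=K^i$ and $Z=(\lambda,\lambda+rh]$, and note that $L_{i-1}\le h$. Call $n\ge1$ a *surge* if
$$
\lambda+h\le\phi_n\le\lambda+(r-1)h\qquad\text{and}\qquad\phi_n-\phi_{n^-}\ge2h .
$$

*Case 1: there is a surge $n$.* Consider the two subzones
$$
Z^-=(\phi_n-L_{i-1},\,\phi_n],\qquad Z^+=(\phi_n,\,\phi_n+L_{i-1}].
$$
Let $\Sigma$ and $\Sigma^-$ be the sums of $\rho^{m_Z(s)}$ over $P(Z)$ and over $P(Z^-)$, respectively. If $\Sigma^-\le\rho\Sigma$, then $\Psi(Z^-)\le\Psi(Z)/K$, and we take $Z'=Z^-$.

Suppose instead that $\Sigma^->\rho\Sigma$. Let $s\in P(Z^-)$. Since $\tau(\phi_n)\le n$, we have
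$$
\phi_n-L_{i-1}<y_n(s)\le\phi_n,\qquad\text{while}\qquad y_{n^-}(s)\le\phi_{n^-}\le\phi_n-2h .
$$
Thus $x_n(s)-x_{n^-}(s)>h$, and $s$ receives a level-$i$ patch at update $n$. In terms of heights this patch is $(y_n(s),\,y_n(s)+2L_{i-1}]$, which contains $Z^+$. Consequently
$$
\sum_{s\in P(Z^+)}\rho^{\,m_{Z^+}(s)}\le\rho\Sigma^-+(\Sigma-\Sigma^-)\le\big(\rho+(1-\rho)^2\big)\Sigma .
$$
Since $1-\rho\le(\ln2)/q$, $p=q^2$ and $\rho\ge\ln2$,
$$
\big(\rho+(1-\rho)^2\big)^p\le\rho^p\exp\big(p(1-\rho)^2/\rho\big)\le\frac2K .
$$
We take $Z'=Z^+$.

*Case 2: there is no surge.* Let $n_0=\tau(\lambda+(r-2)h)$. Lemma 2 gives $\phi_{n_0}<\lambda+(r-1)h$. Define $n_{j+1}=n_j^-$ until $0$ is reached.

Whenever $\phi_{n_j}\ge\lambda+h$, we have $n_j\ge1$. Since $n_j$ is not a surge, we then also have $\phi_{n_{j+1}}>\phi_{n_j}-2h$.

Let $a$ be the first index with $\phi_{n_a}<\lambda+(r-3)h$. Then $\phi_{n_a}>\lambda+(r-5)h$. Because $r=8q+8$, induction on $j$ gives
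$$
\phi_{n_{a+j}}>\lambda+(r-5-2j)h\ge\lambda+h\qquad\text{for }0\le j\le4q+1 .
$$
In particular, all these indices $n_{a+j}$ lie between $\tau(\lambda)$ and $\tau(\lambda+rh)$.

The differences $n_j-n_{j+1}$ are strictly increasing powers of two. Therefore
$$
n_0-n_a<n_a-n_{a+1}\le2^{-4q}\,(n_{a+4q}-n_{a+4q+1})\le K^{-4}d(Z).
$$
Take $Z'$ to be the zone of level $i-1$ with left endpoint $\lambda+(r-3)h$. The front is below it at $n_a$ and has reached its right endpoint at $n_0$. So $d(Z')\le K^{-4}d(Z)$. Since $\Psi(Z')\le\Psi(Z)$, the claim follows. ∎

*Proof of Theorem 2(b).* The zone $Z_D=(0,L_D]$ has $\Psi(Z_D)\le S^p$ and $d(Z_D)\le N=F^4$. Also $d(Z_D)\ge1$, because each step has length at most $\eta<L_D$.

We construct zones $Z_D\supseteq\dots\supseteq Z_0$, with $Z_i$ of level $i$, such that $d(Z_i)\ge1$ and
$$
\Psi(Z_i)\,d(Z_i)^{1/4}\le(2/K)^{D-i}S^pF .
$$
These two conditions hold for $i=D$. By the definition of $\eta$, they imply $\eta\Psi(Z_i)\le K^{i-1}$. So for $i\ge1$, Lemma 3 supplies $Z_{i-1}$.

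At the end, $Z_0=(\lambda,\lambda+r]$ satisfies $\eta\Psi(Z_0)\le1/K$. Consider update $n=\tau(\lambda+r)$. By soundness, the updated state starts at height at most $\phi_{n-1}-1<\lambda+r-1$. It ends at height at least $\lambda+r$. It therefore traverses a part of $Z_0$ of length at least $1$, which contradicts Lemma 2. ∎

### 4.3 Regret Bound

From now on $\bar v=v/\epsilon$, which takes values in $[0,M]$. Put $U=\epsilon X$. Then $3\le U\le X$ and $\kappa U=\epsilon/8$. At every step $0\le u_t\le U$, so
$$
|\kappa\ell_t|\le\kappa(U+3)\le1/4 .
$$

A *test* at $s$ consists of the visits to $s$ between two consecutive resets of $w(s,\cdot)$, or between the last reset and time $T$. The counter $x(s)$ is constant during a test.

**Lemma 4.** *With probability at least $1-\delta$, every friction update made at a time $t$ with $g_t\ge J$ is sound for $\bar v$.*

*Proof.* Call time $t$ *protected* if $g_t\ge J$ and
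$$
u_t(s_t)-v(s_t)>\max_{s'}\big(u_t(s')-v(s')\big)-\epsilon .
$$
We must show that, with probability at least $1-\delta$, no update is made at a protected time.

During a test the target does not increase, the left side is constant, and the maximum does not decrease. So the protected steps form an initial segment of the test. Whether a step is protected is determined before $a_t$ is drawn.

Let $\bar\ell_t(a)$ be the mean of $\ell_t$ given the past, $b_t$, and $a_t=a$. At a protected time with $s_t=s$, we have $u_t(s')-u_t(s)\le v(s')-v(s)+\epsilon$ for every $s'$. Assumption 1 then gives
$$
\sum_a\pi^*(a|s)\,\bar\ell_t(a)\le J+\epsilon-g_t-2\epsilon\le-\epsilon .
$$
Put $\tilde\pi(a)=(1-\kappa)\pi^*(a|s)+\kappa/A$. Since $\ell_t\le2U$,
$$
\sum_a\tilde\pi(a)\,\bar\ell_t(a)\le-(1-\kappa)\epsilon+\epsilon/4\le0 .
$$

Consider $V=\sum_a\tilde\pi(a)w(s,a)$, which is positive and equals $1$ at the start of the test. Action $a$ is drawn with probability proportional to $1/w(s,a)$. So the conditional mean of the increment of $V$ at a protected step is
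$$
\frac{\kappa}{\sum_{a}1/w(s,a)}\ \sum_a\tilde\pi(a)\,\bar\ell_t(a)\le0 .
$$
Thus $V$, frozen before the first unprotected step or at the end of the test, is a nonnegative supermartingale.

An update at a protected step requires $V>\kappa\Lambda/A=T/\delta$. By Ville's maximal inequality, this has conditional probability at most $\delta/T$ given the history at the start of the test. At most $T$ tests contain a step, so a union bound completes the proof. ∎

**Lemma 5.** *On every sample path, an episode of length $m$, complete or not, satisfies*
$$
\sum_t(c_t-g_t)\le\Gamma+4\epsilon m .
$$

*Proof.* The weights never exceed $2\Lambda$. So over any one test,
$$
\sum_t\ln(1+\kappa\ell_t)=\sum_a\ln w(s,a)\le A\ln(2\Lambda).
$$
Using $\ln(1+z)\ge z-z^2$ for $|z|\le1/4$, we get
$$
\sum_{t\in\text{test}}(\ell_t-\kappa\ell_t^2)\le\frac{A\ln(2\Lambda)}{\kappa}. \tag{1}
$$

Write $\ell_t=e_t+\Delta_t$, where $e_t=c_t-g_t-2\epsilon\in[-3,1]$ and $\Delta_t=u_t(s_{t+1})-u_t(s_t)$. Define
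$$
\omega_t=1-4\kappa u_t(s_t)\in[1-\epsilon/2,\,1],\qquad \psi(z)=z-2\kappa z^2 .
$$
Then
$$
\psi(u_t(s_{t+1}))-\psi(u_t(s_t))=\omega_t\Delta_t-2\kappa\Delta_t^2 .
$$
We also have $\omega_t\ell_t^2\le2\Delta_t^2+18$ and $\omega_te_t\ge e_t-\epsilon/2$. Moreover $18\kappa\le\epsilon$, because $X\ge(r+1)/\epsilon$. Combining these facts gives
$$
c_t-g_t\le\omega_t(\ell_t-\kappa\ell_t^2)+\psi(u_t(s_t))-\psi(u_t(s_{t+1}))+4\epsilon . \tag{2}
$$

Now sum (2) over the episode. The factor $\omega_t\in(0,1]$ is constant on each test. By Theorem 2(a), the episode has at most $N+S\le2N$ tests. So by (1), the first terms sum to at most $16NAX\ln(2\Lambda)$.

On $[0,U]$ the function $\psi$ is increasing, with $0\le\psi(z)\le z$. The episode starts with $u=0$. Hence the $\psi$ terms telescope to at most
$$
\sum_t\big[\psi(u_{t+1}(s_{t+1}))-\psi(u_t(s_{t+1}))\big],
$$
where the last step of the episode is omitted. Each coordinate of $u_t$ is nondecreasing, so this sum is at most $SU\le NAX\ln(2\Lambda)$. Together the two contributions are at most $\Gamma$. ∎

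*Proof of Theorem 1.* Work on the event of Lemma 4. Let $T_k$ be the length of episode $k$.

Suppose a completed episode had final target at least $J$. Targets do not increase within an episode, so all its updates would be sound. By Theorem 2, no counter would exceed $X$, and the episode could not have ended. Hence every completed episode satisfies
$$
J_{k+1}=J_k+\Gamma/T_k<J . \tag{3}
$$
In particular, $J_k\le J$ for all $k$.

Let $\iota=2+\ln T$. The targets in episode $k$ sum to at most $T_kJ_k+\Gamma(1+\ln T)$. By Lemma 5, the regret of the episode is at most
$$
4\epsilon T_k+\big[\Gamma\iota-T_k(J-J_k)\big].
$$
The bracket is at most $\Gamma\iota$. If it is positive for a completed episode, then (3) gives
$$
J-J_{k+1}<(1-1/\iota)(J-J_k).
$$
The gap $J-J_k$ is nonincreasing and starts at most at $1$. By (3), it exceeds $1/T$ at the start of every completed episode. So at most $1+\iota\ln T$ completed episodes have a positive bracket. Adding the last episode gives
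$$
R_T\le4\epsilon T+\Gamma\iota\,(2+\iota\ln T)\le4\sqrt{HAT}+\Gamma\iota^3 .
$$

It remains to substitute the parameters. We have
$$
M\le T,\qquad AX\le K^2\sqrt{HAT},\qquad \ln(2\Lambda)\le(2q+7)\ln(T/\delta),\qquad \iota\le4\ln(T/\delta).
$$
Therefore
$$
R_T\le2^{3q+12}N\sqrt{HAT}\,\ln^4(T/\delta).
$$
Since $2^{3q+12}\le S^{q^2}$, the bound on $N$ in Theorem 2(a) proves the first claim. The second follows by choosing $q=O(\alpha^{-1}\log(2/\alpha))$ with $\alpha_q\le\alpha$, and setting $C_\alpha=8q^2$. ∎

## 5 Conclusion

A bounded span suffices for efficient learning at a nearly square-root rate, even when the system is never reset and is influenced by an opponent that cannot be observed. The exponent $2/3$ comes from the size of the value updates, and a change of step sizes removes it. The same change makes value iteration for known games depend on an arbitrarily small power of the horizon, at polynomial cost in the number of states.

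The result has two limitations. The factor $T^\alpha$ remains, so regret $\mathrm{poly}(S,A,H,\log T)\sqrt T$ in polynomial time is not established here. The exponent $C_\alpha$ is also very large, and we make no claim about practical performance.

## Appendix A. Proof of Theorem 3

**(a)** Use Algorithm 1 with $M=H/\epsilon$, and write $u=\epsilon x$. For a target $g$, repeatedly update any state with
$$
(\mathcal Tu)(s)>u(s)+g+\epsilon .
$$
The run *succeeds* when there is no such state, and it *fails* when a counter exceeds $X$. By Theorem 2(a), it uses at most $N$ evaluations.

Suppose $g\ge J$, and let $\phi=\max_{s'}(u(s')-v(s'))$. Then $u\le v+\phi$, so $\mathcal Tu\le J+v+\phi$. Every updated state therefore has $u(s)-v(s)<\phi-\epsilon$. So all updates are sound for $v/\epsilon$, and by Theorem 2(b) the run succeeds.

The target $g=1$ succeeds at once, and failure implies $g<J$. Bisection on $[0,1]$ with $\lceil\log_2(1/\epsilon)\rceil$ runs therefore finds a successful target $g\le J+\epsilon$. Its final vector satisfies $\mathcal Tu\le u+g+\epsilon$. By telescoping, the policy that attains the minimum in $\mathcal Tu$ guarantees average cost at most $g+\epsilon$ against every opponent. The additional work is counted as in Remark 1.

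**(b)** Let $V$ be the discounted value function and $s_0$ the given state. Modify the game so that each step moves to $s_0$ with probability $1-\gamma$. The modified operator satisfies
$$
\mathcal TV=V+(1-\gamma)V(s_0).
$$
So Assumption 1 holds with $H=1/(1-\gamma)$, and the value of the modified game is $J=(1-\gamma)V(s_0)$. The target found in (a) satisfies $J-\epsilon\le g\le J+\epsilon$.

**(c)** Here $(\mathcal Tu)(s)$ is the minimum or the maximum of $c(s,s')+u(s')$ over outgoing edges, according to the owner of $s$. We use two standard facts.

- Every value is a rational number with denominator at most $S$ [11].
- There is $v:\mathcal S\to[0,SW]\cup\{\infty\}$ with $\mathcal Tv\le v$ that is finite exactly on the vertices of value at most $0$. It is the minimal initial credit in the associated energy game [12].

Take $\epsilon=1/(2S)$ and $M=SW/\epsilon$. Call $s$ *alive* if $x(s)\le X$. Put $u(s)=\epsilon x(s)$ at alive vertices and $u(s)=\infty$ elsewhere. While some alive vertex has $(\mathcal Tu)(s)>u(s)+\epsilon$, update it. By Theorem 2(a), this ends after fewer than $N$ updates.

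We claim that every vertex with $v(s)<\infty$ stays alive. We may assume there is such a vertex. Suppose the claim has held so far. Then $u\le v+\phi$, where $\phi=\max_{s'}(\epsilon x(s')-v(s'))$ is finite. Hence $\mathcal Tu\le v+\phi$.

An update at a vertex with $v(s)<\infty$ is then sound for $v/\epsilon$, as in (a). An update at a vertex with $v(s)=\infty$ is sound by definition. Theorem 2(b) shows that the claim persists.

At termination, $\mathcal Tu\le u+\epsilon$ on the alive vertices. The minimizer can therefore keep the play among them with mean cost at most $\epsilon<1/S$. By the first fact, their values are at most $0$. So the alive vertices are exactly the required set.

Finally, the numbers stay short. Let $\xi=\eta K^{-D}$, which is the reciprocal of an integer. Suppose all counters and patch endpoints are multiples of $\xi$. Ahead of a counter, the friction is nonincreasing and its values are powers of $K$ no larger than $K^D$. If a step ends where the friction is $K^j$, then the part of $\eta$ left for this last piece is a multiple of $K^j\xi$. So the new counter is again a multiple of $\xi$.

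All numbers thus have $O_q(\log(SW))$ bits. Choosing $q$ with $\alpha_q\le\alpha/2$ absorbs the logarithmic factors and gives the stated running time. ∎
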